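# Sharp accuracy and efficiency bounds for deflected conditional approximate subgradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the convergence theorem of d'Antonio and Frangioni for deflected conditional subgradient methods with an inexact oracle and a corrected Polyak stepsize, the optimal value being finite and known. Their error constant can blow up as the weight $\alpha$ of the new subgradient tends to zero. Ours stays bounded when the relaxation parameter is at most half that weight, and it is exact for constant parameters. We also cover vanishing parameters and the projected heavy ball scheme.

We then prove efficiency estimates, assuming that the oracle error is known, subgradients have norm at most $G$, a minimizer lies within distance $R$ of the starting point, and the scheme is of heavy ball or projected-direction type. With an exact oracle, any fixed $\alpha$, and a suitable relaxation, the best iterate after $T$ steps has error at most $(1+o(1))GR/\sqrt T$. For unconstrained $G$-Lipschitz problems of unrestricted dimension, constant oracle error $\sigma$, and $GR\ge8(\sigma+\varepsilon)$, we determine up to absolute constants the worst-case number of iterations this method needs to reach accuracy $\sigma+\varepsilon$. With constraints, the slowdown factor due to the error is at most squared, and the exponent 2 is optimal.

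**Key words.** convex programming, nondifferentiable optimization, subgradient methods, deflection, inexact oracle, complexity

**AMS subject classification.** 90C25

## 1. Introduction.

This paper deals with the problem
$$f^*=\inf\{f(x):x\in X\}>-\infty,$$
where $f:\mathbb R^n\to\mathbb R$ is convex and $X$ is nonempty, closed, and convex. At each iterate $x_k\in X$ an oracle supplies $f_k=f(x_k)$ and a $\sigma_k$-subgradient $g_k$, so that $f(y)\ge f_k+\langle g_k,y-x_k\rangle-\sigma_k$ for all $y$. The next iterate is
$$x_{k+1}=P_X(x_k-\nu_kd_k). \tag{1.1}$$

Two classical devices are used to improve on the choice $d_k=g_k$. *Deflection* [3, 1] mixes $g_k$ with the previous direction. *Conditional* subgradients [10] take account of the normal cone $N_k$ of $X$ at $x_k$. For a vector $u$ formed at iteration $k$, let $\widehat u$ be the least-norm element of $u+N_k$, and write $\widehat d_k$ for this element when $u=\tilde d_k$. We consider the schemes
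$$\bar g_k\in\{g_k,\widehat g_k\},\qquad \tilde d_k=\alpha_k\bar g_k+(1-\alpha_k)v_k,\qquad d_k\in\{\tilde d_k,\widehat d_k\},\qquad v_{k+1}\in\{\tilde d_k,\widehat d_k,m_k\}. \tag{1.2}$$
Here $\alpha_1=1$, and $m_k=(x_k-x_{k+1})/\nu_k$ is the *heavy ball* term, with $m_k=d_k$ if $\nu_k=0$. The choices may change at every iteration. The stepsize is the *corrected Polyak* one,
$$\nu_k=\frac{\beta_k\lambda_k}{\|d_k\|^2},\qquad \lambda_k=f_k-f^*-\gamma_k,\qquad 0\le\beta_k\le\alpha_k\le1, \tag{1.3}$$
with $\beta_k=0$ if $\lambda_k<0$, and $\nu_k=0$ if $d_k=0$.

Apart from the option $v_{k+1}=m_k$, this framework is due to d'Antonio and Frangioni [4]. Put
$$f^\infty=\liminf f_k,\qquad \sigma^*=\limsup\sigma_k,\qquad \gamma^*=\liminf\gamma_k .$$
Their main result [4, Theorem 3.5] assumes that $\beta_k$ stays away from zero when $\lambda_k\ge0$, and it excludes one combination of projections. For $0\le\gamma^*\le\sigma^*$ it gives
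$$f^\infty\le f^*+\gamma^*+2(\sigma^*-\gamma^*)/\Gamma,\qquad \Gamma=\inf_k\,(2\alpha_k-\beta_k), \tag{1.4}$$
extending a bound of Kiwiel for undeflected methods [9, Theorem 7.17]. Since $\Gamma\le2\inf\alpha_k$, this suggests that strong deflection must amplify the oracle error. The heavy ball scheme and efficiency estimates are left open in [4].

Rates have since been obtained for unconstrained problems. With a deterministic exact oracle, ALR-MAG [15] and uncapped MoMo [14] are, up to initialization, the case $\beta_k=\alpha_k=\alpha$ of (1.3). The estimate in [14, section 5] amounts to $M/\alpha^2$ iterations, where
$$M=G^2R^2/\varepsilon^2;$$
see also [15, Theorem B.7]. Rates with no loss due to momentum are known for other Polyak-type heavy ball methods [8, 13, 16]. In those methods the stepsize multiplies only the newest subgradient, so the deflection weight is an outcome of the stepsize rule. In (1.2) it is a free parameter.

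We go beyond these results in three ways.

- **Accuracy.** For all schemes (1.2), the constant $\Gamma$ in (1.4) can be replaced by a constant $\rho\ge\Gamma$, which is at least 1 whenever $\beta_k\le\alpha_k/2$. For constant parameters the new bound is the exact worst case.
- **Efficiency with accurate oracles.** Let $\gamma_k=\sigma_k$, and use a heavy ball or projected-direction scheme. With a fixed weight $\alpha$, the relaxation $\alpha/(2-\alpha)$, and an exact oracle, $M+O(\alpha^{-1}\log 4M)$ iterations suffice. The leading term is optimal, including its constant. The theorem also allows adaptive weights and small relative errors.
- **Efficiency with a constant error.** If $f$ is $G$-Lipschitz, $X=\mathbb R^n$, and $GR\ge8(\sigma+\varepsilon)$, the same method reaches accuracy $\sigma+\varepsilon$ in
$$\Theta\Big(M\Big(1+\frac{\min\{\sigma,\varepsilon\}}{\alpha\varepsilon}\Big)+\frac{\log M}{\alpha}\Big) \tag{1.5}$$
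iterations, in the worst case over all dimensions. With constraints, our upper bound has the factor $(1+\sigma/(\alpha\varepsilon))^2$, and this exponent cannot be lowered.

## 2. Preliminary results.

Unless stated otherwise, the iterates obey (1.1)–(1.3). For $j\le k$ let $\pi_{kj}=\prod_{i=j+1}^k(1-\alpha_i)$, and define
$$w_{kj}=2\pi_{kj}\alpha_j,\qquad p_{kj}=2\pi_{kj}(\alpha_j-\beta_j)\ \ (j<k),\qquad p_{kk}=2\alpha_k-\beta_k,\qquad \rho_k=\sum_{j\le k}p_{kj}.$$
Then $0\le p_{kj}\le w_{kj}$, and $\sum_jw_{kj}=2$ because $\alpha_1=1$. The constant $\Gamma$ retains only the last term of $\rho_k$. The other terms matter, since
$$\beta_j\le\theta\alpha_j\ \text{ for all } j\le k\quad\Longrightarrow\quad\rho_k\ge2(1-\theta)+\beta_k, \tag{2.1}$$
with equality if $\beta_j=\theta\alpha_j$ for all $j\le k$.

The efficiency estimates require the direction to keep track of the projection in (1.1). We call a scheme *coherent* if, for every $k$,
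$$v_{k+1}=m_k\qquad\text{or}\qquad\big(v_{k+1}=d_k\ \text{ and }\ d_{k+1}=\widehat d_{k+1}\big).$$
These are the heavy ball and projected-direction schemes mentioned above. If $X=\mathbb R^n$, all schemes coincide and are coherent.

### 2.1. Technical lemmas.

**Lemma 2.1.** *For every $x\in X$ and every vector $u$,*
$$\|\widehat u\|\le\|u\|,\qquad\langle\widehat u,x_k-x\rangle\ge\langle u,x_k-x\rangle, \tag{2.2}$$
$$m_k-d_k\in N_{k+1},\qquad\|m_k\|^2\le\|d_k\|^2-\|m_k-d_k\|^2, \tag{2.3}$$
$$\|d_k\|\le\max_{j\le k}\|g_j\|, \tag{2.4}$$
$$\langle v_{k+1},x_{k+1}-x\rangle\ge\langle\tilde d_k,x_k-x\rangle-\beta_k\lambda_k. \tag{2.5}$$

*Proof.* Relations (2.2) hold because $0$ and $\widehat u-u$ belong to $N_k$.

Relations (2.3) are trivial if $\nu_k=0$. Otherwise $\nu_k(m_k-d_k)$ is the residual of the projection (1.1), so it lies in $N_{k+1}$. Since $x_k\in X$, we get $\langle m_k-d_k,m_k\rangle\le0$, which is the stated inequality. Thus $\|d_k\|$ and $\|v_{k+1}\|$ are at most $\|\tilde d_k\|$, and (2.4) follows by induction.

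Now let $u\in\{\tilde d_k,\widehat d_k\}$. By (2.2), applied with $x_{k+1}$ in place of $x$,
$$\langle u,x_k-x_{k+1}\rangle\le\langle\widehat d_k,x_k-x_{k+1}\rangle\le\nu_k\|\widehat d_k\|\,\|m_k\|\le\nu_k\|d_k\|^2\le\beta_k\lambda_k .$$
Also $\langle u,x_k-x\rangle\ge\langle\tilde d_k,x_k-x\rangle$. Subtracting proves (2.5) for $v_{k+1}=u$. The case $v_{k+1}=m_k$ follows, since $\langle m_k-d_k,x_{k+1}-x\rangle\ge0$ by (2.3). ∎

By (2.2), $\bar g_k$ satisfies the $\sigma_k$-subgradient inequality on $X$. The next lemma views $d_k$ as the slope of an aggregate linearization, as in [2] and [4, Lemma 2.6]. It keeps the slack $(\alpha_j-\beta_j)\lambda_j$ that is discarded in [4, Lemma 3.1].

**Lemma 2.2.** *For $x\in X$ let $\eta_k(x)=2\langle d_k,x_k-x\rangle-\beta_k\lambda_k$. Then*
$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2-\nu_k\eta_k(x), \tag{2.6}$$
$$\eta_k(x)\ge\sum_{j\le k}\big[p_{kj}\lambda_j-w_{kj}(\sigma_j-\gamma_j)\big]-2(f(x)-f^*). \tag{2.7}$$
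*Moreover, $\eta_k(x)>0$ implies $d_k\ne0$.*

*Proof.* Inequality (2.6) follows from the nonexpansiveness of $P_X$, and the last claim from $\beta_k\lambda_k\ge0$.

Let $u_k=\langle\tilde d_k,x_k-x\rangle$. By (1.2) and (2.5),
$$u_k\ge\alpha_k(f_k-\sigma_k-f(x))+(1-\alpha_k)(u_{k-1}-\beta_{k-1}\lambda_{k-1}),$$
the last term being absent for $k=1$. Therefore
$$u_k\ge\sum_{j\le k}\pi_{kj}\alpha_j\big[\lambda_j-(\sigma_j-\gamma_j)-(f(x)-f^*)\big]-\sum_{j<k}\pi_{kj}\beta_j\lambda_j .$$
Since $\eta_k(x)\ge2u_k-\beta_k\lambda_k$ by (2.2), we obtain (2.7). ∎

**Lemma 2.3.** *Let the scheme be coherent. Write $\alpha=\alpha_{k+1}$, $q=1-\alpha$, $y=\alpha\bar g_{k+1}+qm_k$, and $e_k=\|m_k-d_k\|+\|d_{k+1}-y\|$. Then*
$$\|d_{k+1}\|^2\le\alpha^2\|g_{k+1}\|^2+q^2\|d_k\|^2+2\alpha q\langle\bar g_{k+1},m_k\rangle-q^2e_k^2/2, \tag{2.8}$$
$$\|d_{k+1}-d_k\|\le\alpha\|\bar g_{k+1}-d_k\|+e_k. \tag{2.9}$$
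*If $X=\mathbb R^n$, then $e_k=0$.*

*Proof.* Either $d_{k+1}=y$, or $d_{k+1}$ is the least-norm point of the convex set $\tilde d_{k+1}+N_{k+1}$, which contains $y$ by coherence and (2.3). In both cases
$$\|d_{k+1}\|^2\le\|y\|^2-\|d_{k+1}-y\|^2.$$
Expanding $\|y\|^2$ and using (2.3) and $q^2a^2+b^2\ge q^2(a+b)^2/2$ gives (2.8). For (2.9), write
$$d_{k+1}-d_k=\alpha(\bar g_{k+1}-d_k)+q(m_k-d_k)+(d_{k+1}-y).$$
If $X=\mathbb R^n$, then $m_k=d_k$ and $d_{k+1}=y$. ∎

## 3. Asymptotic accuracy.

### 3.1. Corrected Polyak stepsize.

Let $\mathcal K=\{k:\beta_k\lambda_k>0\}$ and $\rho=\liminf_{k\in\mathcal K}\rho_k$, with $\rho=2$ if $\mathcal K$ is finite. Clearly $\rho\ge\Gamma$. We use one of two conditions:
$$\lambda_k>0\ \Longrightarrow\ \beta_k\ge\beta^*>0, \tag{3.1}$$
$$\rho>0,\quad\text{and}\quad\textstyle\sum_k\beta_k=\infty\ \text{ unless }\lambda_k\le0\text{ infinitely often}. \tag{3.2}$$
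Condition (3.1) is among the hypotheses of [4, Theorem 3.5]. It implies (3.2), because $\rho_k\ge\beta_k$. Condition (3.2) allows both $\alpha_k$ and $\beta_k$ to vanish.

**Theorem 3.1.** *Let $\sigma^*$ and $\gamma^*$ be finite. For every scheme (1.2) the following hold.*

(i) *Under (3.1),*
$$f^\infty\le f^*+\gamma^*+2(\sigma^*-\gamma^*)^+/\rho .$$

(ii) *Under (3.2), with $E=(\limsup(\sigma_k-\gamma_k))^+$,*
$$f^\infty\le f^*+\limsup\gamma_k+2E/\rho .$$
*In particular, $\gamma_k=\sigma_k$ gives $f^\infty\le f^*+\sigma^*$.*

(iii) *Assume (3.1), $\gamma_k=\sigma_k$, $\alpha_k=0$ whenever $\lambda_k<0$, and that a minimizer exists. Then $\limsup(f_k-\sigma_k)\le f^*$, and some cluster point of $\{x_k\}$ has value $f^\infty\le f^*+\liminf\sigma_k$. If $\liminf\sigma_k=0$, the whole sequence converges to a minimizer.*

*Proof.* We first show that the following cannot hold for any $x\in X$ and $c>0$:
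$$\textstyle\sum_k\beta_k\lambda_k=\infty\qquad\text{and}\qquad\eta_k(x)\ge c\ \text{ for all large }k\in\mathcal K. \tag{3.3}$$
Suppose it does. As $\nu_k=0$ outside $\mathcal K$, (2.6) makes $\{x_k\}$ bounded. Since
$$\|g_k\|\le\max_{\|u\|\le1}f(x_k+u)-f_k+\sigma_k,$$
(2.4) gives $\|d_k\|\le D$ for some $D$. For large $k\in\mathcal K$ we have $d_k\ne0$, so the squared distance to $x$ falls by at least $c\beta_k\lambda_k/D^2$. This contradicts the divergence of the series.

Note also that $\sum\beta_k=\infty$ implies $\sum\alpha_k=\infty$. In that case $p_{kj}\le w_{kj}\to0$ for each fixed $j$.

*Point i.* Suppose that $f^\infty-f^*>h>\gamma^*+2(\sigma^*-\gamma^*)^+/\rho$. Then $\limsup\lambda_k>0$, so both $\sum\beta_k$ and $\sum\beta_k\lambda_k$ diverge by (3.1). Fix $\delta>0$ and $x\in X$ with $f(x)\le f^*+\delta$. For all large $j$, the $j$th term in (2.7) equals
$$p_{kj}(f_j-f^*)+(w_{kj}-p_{kj})\gamma_j-w_{kj}\sigma_j\ \ge\ p_{kj}(h-\gamma^*)-w_{kj}(\sigma^*-\gamma^*+2\delta).$$
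The finitely many other terms have vanishing weights, so
$$\eta_k(x)\ge\rho_k(h-\gamma^*)-2(\sigma^*-\gamma^*)-6\delta-o(1).$$
For small $\delta$ this yields (3.3), a contradiction.

*Point ii.* It suffices to prove $\liminf\lambda_k\le2E/\rho$. Suppose that $\liminf\lambda_k>\lambda>2E/\rho$. Both series diverge by (3.2). With $x$ as above, (2.7) gives
$$\eta_k(x)\ge\rho_k\lambda-2E-4\delta-o(1),$$
and (3.3) follows again.

*Point iii.* Here $p_{kj}\lambda_j\ge0$ for all $j$. Hence $\eta_k(x^*)\ge p_{kk}\lambda_k\ge\beta_k\lambda_k$ for every minimizer $x^*$. The distances $\|x_k-x^*\|$ are thus nonincreasing, and $\{d_k\}$ is bounded as above. Summing (2.6) and using (3.1) gives $\sum(\lambda_k^+)^2<\infty$, which proves the first claim. The second follows from the boundedness of $\{x_k\}$ and the continuity of $f$. If $\liminf\sigma_k=0$, that cluster point is a minimizer, and the distance to it decreases to zero. ∎

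This theorem contains all three parts of [4, Theorem 3.5]. For parts (ii) and (iii) there, this is immediate from $\rho\ge\Gamma$. Part (i) there has the error bound
$$B=\big[2\sigma^*+(-\gamma^*)^+(2-\beta^*)/\beta^*\big]/\Gamma,$$
under the hypothesis $\limsup\gamma_k\le B$. If $\gamma^*\le\sigma^*$, our bound is $[2\sigma^*-(2-\rho)\gamma^*]/\rho$, which is at most $B$ because $\rho\ge\max\{\Gamma,\beta^*\}$. Otherwise our bound is $\gamma^*\le B$.

The gain can be arbitrarily large. Take $\gamma_k=0$ and $\beta_k=\theta\alpha_k$ with $0<\theta<1$. Then (1.4) gives the error $2\sigma^*/((2-\theta)\inf\alpha_k)$. By (2.1), Theorem 3.1(ii) gives $\sigma^*/(1-\theta)$ for every deflection sequence with $\sum\alpha_k=\infty$. Thus the uncorrected stepsize can come arbitrarily close to the oracle accuracy without giving up deflection.

### 3.2. Tightness.

**Theorem 3.2.** *Let $\alpha_k=\alpha\in(0,1]$ for $k\ge2$, $\gamma_k=\gamma$, and $\beta_k=\beta>0$ whenever $\lambda_k\ge0$.*

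(i) *If $\beta\le\alpha$, the largest value of $f^\infty-f^*$ over all problems, starting points, and oracles with $\sigma^*\le\sigma$ is*
$$\gamma+\frac{2(\sigma-\gamma)^+}{2-t},\qquad t=\frac{\beta(2-\alpha)}{\alpha}.$$

(ii) *Let $\alpha<1$ and $\gamma=0$, and violate (1.3) by taking $\beta>\alpha$. Then $f_k\to\infty$ on some instance with $\sigma_k=0$ for all $k\ge2$.*

*Proof.* The examples have $X=\mathbb R$. We use the fact that, for positively homogeneous $f$, every $s\in\partial f(0)$ is an $(f(x)-\langle s,x\rangle)$-subgradient at $x$.

*Point i.* If $\lambda_k\le0$ infinitely often, then $f^\infty\le f^*+\gamma$. Otherwise summing a geometric series gives $\rho_k\to2-t$, and Theorem 3.1(i) gives the upper bound.

To attain the bound, take $f(x)=|x|$. If $\gamma\ge\sigma$, the method never leaves $x_1=\gamma$. If $\gamma<\sigma$, put
$$\lambda=\frac{2(\sigma-\gamma)}{2-t},\qquad h=\gamma+\lambda=\sigma+\frac{t\lambda}2,\qquad g=\frac{t\lambda}{2h}=1-\frac\sigma h,\qquad d=\frac{\beta\lambda}{2h}.$$
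Then $0<d\le g\le1$. Start at $x_1=h$ with $g_1=d$, whose error does not affect $\sigma^*$. Afterwards return the $\sigma$-subgradient $\pm g$ at $\pm h$. Since $\alpha g-(1-\alpha)d=d$ and $\beta\lambda/d=2h$, induction gives $(x_k,d_k)=(-1)^{k-1}(h,d)$. Hence $f^\infty=h$.

*Point ii.* Let $q=1-\alpha$, $0<\delta<\alpha$, $b=q+(2-\alpha)\delta$, and $f(x)=\max\{x,-bx\}$. Take $x_1=-1$ and $g_1=-\delta$, and use exact subgradients afterwards.

As long as the iterates alternate in sign, $d_k$ alternates between $-\delta$ and $\alpha-q\delta$. The corresponding steps multiply $x_k$ by $1-\beta b/\delta$ and by $1-\beta/(\alpha-q\delta)$. For small $\delta$ both factors are negative, so the alternation persists. Their product is at least $(\beta q/\delta-1)(\beta/\alpha-1)$, which exceeds 1 for small $\delta$. ∎

## 4. Efficiency estimates.

In this section $\gamma_k=\sigma_k$, $\|g_k\|\le G$, and $\|x_1-x^*\|\le R$ for some minimizer $x^*$. We take
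$$\alpha_k>0,\qquad\beta_k=\theta\alpha_k,\qquad0<t_k:=\theta(2-\alpha_k)\le1. \tag{4.1}$$
The value $\theta=1/2$ is admissible for every positive deflection sequence. For constant deflection we use
$$\alpha_k=\alpha\in(0,1]\quad(k\ge2),\qquad\theta=1/(2-\alpha). \tag{4.2}$$

Given $\varepsilon>0$, the method stops as soon as $f_k<f^*+\sigma_k+\varepsilon$. In upper bounds, $T\ge1$ is any number of completed iterations, so that $\lambda_k\ge\varepsilon$ for $k\le T$. In lower bounds, $T$ is the total number of completed iterations. We set
$$M=G^2R^2/\varepsilon^2,\qquad L=\log(4M),\qquad a_k=G/\|d_k\| .$$

**Lemma 4.1.** *Under (4.1), $\|x_k-x^*\|\le R$ for $k\le T+1$, and*
$$\sum_{k\le T}\beta_ka_k^2\le M,\qquad1\le a_k^2\le4M,\qquad1\le(\lambda_k/\varepsilon)^2\le M\qquad(k\le T). \tag{4.3}$$

*Proof.* By (2.1), $\rho_k=2-t_k\ge1$, so (2.7) gives $\eta_k(x^*)\ge\varepsilon$. Hence $d_k\ne0$, and summing (2.6) proves the first two claims. The others follow from (2.4), from $\varepsilon\le\eta_k(x^*)\le2R\|d_k\|$, and from $\lambda_k\le\langle g_k,x_k-x^*\rangle\le GR$. ∎

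Using only $a_k\ge1$, we get $T\le2M/\alpha$ under (4.2), for every scheme. To do better we must show that the directions are short on average. Put
$$\phi_k=L-\log a_k^2\in[0,L],\qquad\psi_k=2\log(\lambda_k/\varepsilon)\in[0,\log M],$$
$$\zeta_k=\frac{m_k}{\|d_k\|^2},\qquad c_k=\langle\bar g_{k+1},\zeta_k\rangle,\qquad\omega_k=\frac{e_k}{\|d_k\|}.$$
For a coherent scheme, divide (2.8) by $\|d_k\|^2$ and apply $s\ge1+\log s$ to the left-hand side. With $\alpha=\alpha_{k+1}$ and $q=1-\alpha$, this gives
$$\alpha(2-\alpha)+\phi_{k+1}-\phi_k\le\alpha^2a_k^2+2\alpha qc_k-q^2\omega_k^2/2\qquad(k<T). \tag{4.4}$$

### 4.1. Arbitrary deflection.

We first bound $c_k$ by the subgradient inequality between consecutive iterates, a standard step in the analysis of momentum methods [7].

**Theorem 4.2.** *Assume (4.1), a coherent scheme, and $\sigma_k\le\kappa\beta_k\lambda_k$ for $k\le T$, where $0\le\kappa<1$. Then*
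$$(1-\kappa)\sum_{k=2}^Tt_k\le M+4LV_T,\qquad V_T=1+\sum_{k<T}\Big|\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\Big| .$$

*Proof.* For $k<T$,
$$\beta_k\lambda_kc_k=\langle\bar g_{k+1},x_k-x_{k+1}\rangle\le f_k-f_{k+1}+\sigma_{k+1}=\lambda_k-\lambda_{k+1}+\sigma_k .$$
As $1-s\le-\log s$, it follows that $c_k\le\kappa-(\psi_{k+1}-\psi_k)/(2\beta_k)$. Insert this in (4.4), divide by $\alpha_{k+1}^2$, and write $\tau_k=1/\alpha_k$:
$$a_k^2\ge(1-\kappa)(2\tau_{k+1}-1)+\tau_{k+1}^2(\phi_{k+1}-\phi_k)+\frac{\tau_k(\tau_{k+1}-1)}{\theta}(\psi_{k+1}-\psi_k).$$
Let $\bar\tau=\max\{\tau_k,\tau_{k+1}\}$. Multiplying by $\theta/\bar\tau\le\beta_k$ gives
$$\beta_ka_k^2\ge\frac{\tau_{k+1}}{\bar\tau}\big[(1-\kappa)t_{k+1}+\theta\tau_{k+1}(\phi_{k+1}-\phi_k)\big]+\frac{\tau_k}{\bar\tau}\big[(\tau_{k+1}-1)(\psi_{k+1}-\psi_k)\big].$$
One of the two ratios is 1, and the other is $1-|\tau_{k+1}-\tau_k|/\bar\tau$. Each bracket has absolute value at most $(L+1)\bar\tau$. We may therefore replace both ratios by 1 at a cost of at most $(L+1)|\tau_{k+1}-\tau_k|$.

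Summation by parts gives
$$\sum_{k<T}\tau_{k+1}(\phi_{k+1}-\phi_k)=\tau_T\phi_T-\phi_1-\sum_{k<T}(\tau_{k+1}-\tau_k)\phi_k\ge-LV_T .$$
In the same way, $\sum_{k<T}(\tau_{k+1}-1)(\psi_{k+1}-\psi_k)\ge-LV_T$. By (4.3) we conclude that
$$M\ge(1-\kappa)\sum_{k=2}^Tt_k-(3L+1)V_T.$$
Since $L\ge1$, the claim follows. ∎

The weights may be chosen adaptively. If they are nonincreasing, then $V_T=1/\alpha_T$.

**Corollary 4.3.** *Let the oracle be exact and the scheme coherent. If $\theta=1/2$, then $T\le1+2M+8LV_T$. Under (4.2), $T\le1+M+4L/\alpha$. Consequently, under (4.2) and without the stopping test,*
$$\min_{k\le T}f_k-f^*\le(1+o(1))\,GR/\sqrt T\qquad(T\to\infty).$$

*Proof.* For $k\ge2$ we have $t_k\ge1/2$ in the first case and $t_k=1$ in the second. For the last claim take $\varepsilon=\min_{k\le T}f_k-f^*$, which we may assume positive. Then either $M\ge T$ or $M\ge T-1-4\log(4T)/\alpha$. ∎

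The constant 1 is best possible; see [6] and Theorem 4.6(i) below.

*Observation 4.4.* Coherence cannot be dropped. Under (4.2) and for $M\ge4$, the scheme $\bar g_k=g_k$, $v_{k+1}=d_k=\tilde d_k$ can have $T\ge(M/8-1)/\alpha$ with an exact oracle.

*Proof.* Take $X=\mathbb R^2_+$, $x_1=(R,0)$, and $f(x)=\langle u,x\rangle$, where $u\ge0$, $\|u\|=G$, and the first component of $u$ is $2\varepsilon/R$. Then $d_k=u$, $f_1=2\varepsilon$, and $f_{k+1}=(1-4\beta_k/M)f_k$. Stopping requires $M/8<\sum_{k\le T}\beta_k\le1+\alpha T$. ∎

### 4.2. Constant oracle error.

When $\sigma$ exceeds $\beta_k\lambda_k$, a single step is too short for the preceding argument. We therefore apply the subgradient inequality across a window of steps, paying the error only once for the whole window.

**Theorem 4.5.** *Assume (4.2), a coherent scheme, $\sigma_k=\sigma$ for all $k$, and that $f$ is $G$-Lipschitz on $\mathbb R^n$. With $\mu=1+4\sigma/(\alpha\varepsilon)$,*
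$$T\le\min\{\,2M/\alpha,\ \ 40\mu^2M+3L/\alpha\,\}.$$
*If $X=\mathbb R^n$, then $40\mu^2$ can be replaced by $24\mu$.*

*Proof.* The first bound was noted after Lemma 4.1. For the second, assume $T\ge3$. Put $q=1-\alpha$, $\beta=\alpha/(2-\alpha)\in[\alpha/2,\alpha]$, and
$$\ell=1+\lfloor2\sigma/(\beta\varepsilon)\rfloor\le\mu,\qquad S=\sum_{k=2}^Ta_k^2\le2M/\alpha .$$
For $\ell<k<T$ let $J=\{k-\ell+1,\dots,k\}$, $A_k=\sum_{j\in J}a_j^2$, and $\Omega_k=\sum_{j\in J}\omega_j^2$.

*Step 1: the average over the window.* For $j\in J$ we have $x_j-x_{j+1}=\beta\lambda_j\zeta_j$ and $G\|\zeta_j\|\le a_j$. The Lipschitz property gives $|\lambda_{j+1}-\lambda_j|\le\beta a_j\lambda_j$. Define
$$b_j=\beta\langle\bar g_{k+1},\zeta_j\rangle-(1-\lambda_{j+1}/\lambda_j),\qquad\text{so that}\qquad|b_j|\le2\beta a_j .$$
The subgradient inequality at $x_{k+1}$, evaluated at $x_{k-\ell+1}$, reads $\sum_J\lambda_jb_j\le\sigma$.

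Let $\Lambda=\max_J\lambda_j\ge\varepsilon$. The bound on the increments of $\lambda_j$ gives $0\le1-\lambda_j/\Lambda\le\beta\sum_{i\in J}a_i$. Hence
$$\sum_Jb_j=\frac1\Lambda\sum_J\lambda_jb_j+\sum_J\Big(1-\frac{\lambda_j}\Lambda\Big)b_j\le\frac\sigma\varepsilon+2\beta^2\Big(\sum_Ja_j\Big)^2\le\frac{\beta\ell}2+2\beta^2\ell A_k .$$
Using $1-s\le-\log s$, we obtain
$$\frac1\ell\sum_J\langle\bar g_{k+1},\zeta_j\rangle\le\frac12+2\alpha A_k+\frac{\psi_{k-\ell+1}-\psi_{k+1}}{2\beta\ell}. \tag{4.5}$$

*Step 2: the variation within the window.* Let $z_j=d_j/\|d_j\|^2$. Then $G\|\zeta_j-z_j\|\le\omega_ja_j$. By the distance identity for inversion in the unit sphere and (2.9),
$$G\|z_{j+1}-z_j\|=\frac{G\|d_{j+1}-d_j\|}{\|d_j\|\,\|d_{j+1}\|}\le2\alpha a_ja_{j+1}+\omega_ja_{j+1}.$$
For $j\in J$ with $j<k$, the Cauchy–Schwarz inequality now gives
$$G\|\zeta_k-\zeta_j\|\le\omega_ja_j+\omega_ka_k+\sum_{i=j}^{k-1}(2\alpha a_ia_{i+1}+\omega_ia_{i+1})\le2\alpha A_k+2\sqrt{A_k\Omega_k}.$$
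So $c_k$ exceeds the left-hand side of (4.5) by at most this amount. Substituting in (4.4), and using $\alpha(2-\alpha)-\alpha q=\alpha$ and $a_k^2\le A_k$, we get
$$\alpha+\phi_{k+1}-\phi_k\le9\alpha^2A_k+\frac{\alpha q}{\beta\ell}(\psi_{k-\ell+1}-\psi_{k+1})+4\alpha q\sqrt{A_k\Omega_k}-\frac{q^2\omega_k^2}2. \tag{4.6}$$
The square root vanishes if $X=\mathbb R^n$. In general,
$$4\alpha q\sqrt{A_k\Omega_k}\le8\alpha^2\ell A_k+q^2\Omega_k/(2\ell). \tag{4.7}$$

*Step 3: summation.* For $2\le k\le\min\{\ell,T-1\}$ we use instead $2\alpha qc_k\le2\alpha a_k\le1/\ell+\ell\alpha^2a_k^2$. Then (4.4) gives
$$\alpha+\phi_{k+1}-\phi_k\le2\ell\alpha^2a_k^2+1/\ell-q^2\omega_k^2/2. \tag{4.8}$$

Sum (4.8) and (4.6) over their ranges, which together cover $2\le k<T$, and apply (4.7). Each index lies in at most $\ell$ windows. Therefore $\sum A_k\le\ell S$, and the terms in $\Omega_k$ are absorbed by those in $\omega_k^2$. After cancellation at most $\ell$ of the $\psi_j$ remain with a positive sign, so they contribute at most $2\log M$. Thus
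$$\alpha(T-2)\le L+1+2\log M+(11\ell+8\ell^2)\alpha^2S\le3L+\alpha(22\ell+16\ell^2)M .$$
The terms in $\ell^2$ are absent if $X=\mathbb R^n$. Both claims follow, since $M\ge1$ and $1\le\ell\le\mu$. ∎

### 4.3. Lower bounds.

The first example below uses the classical hard function of nonsmooth optimization [11, section 3.2.1]. Its oracle repeats each answer for as long as the tolerance permits.

**Theorem 4.6.** *Let $GR\ge8(\sigma+\varepsilon)$ and $\alpha_k=\alpha$ for $k\ge2$. Each of the following holds on some instance with a $G$-Lipschitz function and an oracle of error $\sigma$.*

(i) *The problem is unconstrained, and any nonnegative stepsizes that keep $\|x_k-x_1\|\le2R$ for $k\le T$ give*
$$T\ge\frac M{55}\Big(1+\frac{\min\{\sigma,\varepsilon\}}{\alpha\varepsilon}\Big).$$
*If $\sigma=0$, they give $T\ge\lfloor M\rfloor$.*

(ii) *If $\alpha\le1/2$, then $X=\mathbb R$ and rule (4.2) gives $T\ge L/(8\alpha)$.*

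(iii) *If $4\sqrt\alpha\,\varepsilon\le\sigma\le\varepsilon$, then $X\subset\mathbb R^4$, and rule (4.2) with the coherent scheme $\bar g_k=g_k$, $v_{k+1}=d_k=\widehat d_k$ gives $T\ge(M/288-1)/\alpha$.*

*Proof. Point i.* Let $s=\min\{\sigma,\varepsilon\}$ and
$$n=\big\lfloor(G^2R^2-(\sigma+\varepsilon)^2)/(\varepsilon+s)^2\big\rfloor .$$
The number inside the floor is at least $\max\{63,\,63M/256\}$, so $M/5\le n-1$ and $n\le M$. On $\mathbb R^{n+1}$ take
$$f(x)=G\max\{0,x^0,\dots,x^n\},\qquad Gx_1^0=\sigma+\varepsilon,\qquad Gx_1^i=\varepsilon+s\quad(i\ge1).$$
The origin is a minimizer, and $\|x_1\|\le R$. The oracle returns $G$ times the $i$th unit vector for the least $i\ge1$ with $Gx^i\ge f(x)-\sigma$. If there is no such $i$, it returns an exact subgradient.

While the first case applies, $x^0$ is unchanged and no coordinate increases, so $f=\sigma+\varepsilon$. If this phase never ends, there is nothing to prove. Otherwise it consists of consecutive blocks $i=1,\dots,n$ of lengths $l_i\ge1$, and $T\ge1+\sum l_i\ge n+1$. This gives $T\ge M/5$, and $T\ge\lfloor M\rfloor$ when $\sigma=0$.

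Suppose $s>0$, and let $\Sigma_i$ be the sum of the stepsizes in block $i$. During block $i\ge2$, the $i$th component of $d_k$ is at most $\alpha Gl_i$, while $x^i$ falls by more than $s/G$. Hence $1/l_i\le\alpha G^2\Sigma_i/s$.

The components of each $d_k$ are nonnegative and sum to $G$. So $G\sum\Sigma_i$ is the $\ell_1$ norm of the total displacement in this phase, which is at most $2R\sqrt n$. It follows that $\sum_{i\ge2}1/l_i\le2\alpha\varepsilon M/s$. By the Cauchy–Schwarz inequality,
$$T\ge\frac{(n-1)^2s}{2\alpha\varepsilon M}\ge\frac{Ms}{50\alpha\varepsilon}.$$
Averaging the two lower bounds with weights $5/55$ and $50/55$ proves the claim.

*Point ii.* Take $f(x)=G|x|$, $x_1=R$, and exact subgradients. Then $\lambda_{k+1}=(1-\beta_k)\lambda_k$. We have $\lambda_1\ge7GR/8$, $\beta_1\le2/3$, and $1-\beta_k\ge e^{-\alpha}$ for $k\ge2$. Thus
$$\varepsilon>\lambda_{T+1}\ge(GR/4)e^{-\alpha(T-1)}.$$
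Since $M\ge64$, we get $\alpha T\ge\frac12\log(M/16)\ge L/8$.

*Point iii.* Let $H=G/2$, $r=\sigma/H$, and $c=(\sigma+2\varepsilon)/R\le G/4$. For $(\xi,y,z)\in\mathbb R^2\times\mathbb R\times\mathbb R$ put
$$X=\{\|\xi\|\le r\},\qquad f=H(\|\xi\|-r)^++Hy^++cz^+ .$$
Start from $\|\xi_1\|=r$, $y_1=0$, $z_1=R$. Then $\lambda_1=2\varepsilon$, and $(\xi_1,0,0)$ is a minimizer.

Let $u_k$ be the counterclockwise unit tangent to the circle at $\xi_k$. The oracle returns $g_1=(0,H,c)$ and then $g_k=(Hu_k,0,c)$. These are $\sigma$-subgradients as long as $\|\xi_k\|=r$, $y_k\le0$, and $z_k\ge0$, because
$$H(\|\xi\|-r)^+\ge\langle Hu_k,\xi-\xi_k\rangle-\sigma .$$

Put $q=1-\alpha$. By induction those three conditions persist, $0\le\lambda_k\le2\varepsilon$, and $d_k=(h_ku_k,\,q^{k-1}H,\,c)$ with $h_1=0$ and $h_k\ge0$. Indeed, the step gives $\lambda_{k+1}=\lambda_k(1-\beta_kc^2/\|d_k\|^2)$ and rotates $\xi_k$ by the angle $\chi_k$ with $\tan\chi_k=\nu_kh_k/r$. At $\xi_{k+1}$ the radial part of $h_ku_k$ points inward, so it is removed in forming $\widehat d_{k+1}$. This leaves
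$$h_{k+1}=\alpha H+qh_k\cos\chi_k .$$

We claim that $h_k\ge H(1-q^{2(k-1)})/2$, which is true for $k=1$. If it holds at $k$, then $\|d_k\|\ge H/2$. Hence $\tan\chi_k\le4\alpha\varepsilon/\sigma\le\sqrt\alpha$ if $k\ge2$, while $\chi_1=0$. In either case $\cos\chi_k\ge q$, and
$$h_{k+1}\ge H(1-q^2)/2+q^2h_k\ge H(1-q^{2k})/2 .$$
This proves the claim.

Consequently $c^2/\|d_k\|^2\le144/M$ for all $k$. Stopping requires $M/288<\sum_{k\le T}\beta_k\le1+\alpha T$. ∎

**Corollary 4.7.** *Let $GR\ge8(\sigma+\varepsilon)$ and use rule (4.2). The largest $T$ over unconstrained $G$-Lipschitz problems of all dimensions and oracles of error $\sigma$ is given by (1.5), with absolute implied constants. For constrained problems, $40\mu^2$ in Theorem 4.5 cannot be replaced by $C\mu^p$ for any constant $C$ and any $p<2$.*

*Proof.* For the upper bound in (1.5), use $24\mu M+3L/\alpha$ if $\sigma\le\varepsilon$, and $2M/\alpha$ otherwise. The lower bound follows from Theorem 4.6(i), which applies by Lemma 4.1, and from Theorem 4.6(ii). When $\alpha>1/2$ the logarithmic term is $O(M)$.

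For the last claim, take $\sigma=4\sqrt\alpha\,\varepsilon$ in Theorem 4.6(iii), so that $\mu=1+16/\sqrt\alpha$. Let $M\to\infty$ and then $\alpha\to0$. ∎

## 5. Conclusions and directions for future work.

### 5.1. Impact on Lagrangian optimization.

In Lagrangian relaxation, $\sigma$ is the tolerance to which the subproblem is solved. It is observed in [4, section 5.1] that this tolerance need not be smaller than the accuracy sought. Our results qualify that conclusion when the number of iterations matters. A tolerance of order $\varepsilon$ can cost a factor $1/\alpha$. A tolerance of order $\alpha\varepsilon$ costs only a constant factor for coherent schemes under (4.2). An analogous tension between momentum and oracle errors is known for accelerated smooth methods [5].

The upper bounds of section 4 use the number $f^*$ only through the inequality $f(x^*)\le f^*$. They therefore remain valid when $f^*$ is replaced by a pruning threshold, provided that some feasible point within distance $R$ of $x_1$ meets that threshold.

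### 5.2. Conclusions.

For the corrected Polyak stepsize we have obtained:

- an asymptotic error bound for all projection schemes, heavy ball included, which is exact for constant parameters;
- the optimal leading efficiency constant for coherent schemes with an exact oracle and rule (4.2);
- the order of the worst-case iteration count of that rule for unconstrained Lipschitz problems with a known constant error, and the optimal exponent of the error factor for constrained ones.

Two questions remain open here. For constrained problems with $\alpha\varepsilon\ll\sigma\ll\sqrt\alpha\,\varepsilon$, our upper and lower bounds do not match. We have also not shown that Theorem 4.6(i) extends to stepsize rules whose iterates travel arbitrarily far from the starting point.
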